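# Best-of-$M$ Moment Alignment: Measuring Transferability with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization (DG), gradient matching, Hessian matching and their higher-order extensions stand in for the *transfer measure*, whose definition requires maximizing a non-concave function over classifier heads. We determine how faithful such a substitute can be. For softmax heads in a ball of any fixed radius $R$, and any $\delta>0$, we construct an alignment penalty that lies between $\mathrm T$ and $\mathrm T^{1/2-\delta}$, up to constants and a prescribed additive error. Here $\mathrm T$ is the transfer measure, and the domains and the feature dimension are arbitrary. The penalty compares the domains at polynomially many random heads and keeps the largest discrepancy. With $C$ classes and $n$ samples per domain, it gives a polynomial-time algorithm that outputs $U$ with $\mathrm T\le U\lesssim \mathrm T^{1/2-\delta}+R\sqrt{C/n}$. We also prove two unconditional lower bounds. No maximum of polynomially many mean-matching penalties has an exponent above $1/2$. A single such penalty, including moment alignment of any order with any weights, has exponent $O(1/R)$.

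**Table 1:** Ways of assessing the transfer measure. Exponent $\beta$ means that $\mathrm T\lesssim a$ can be told apart from $\mathrm T\gtrsim a^\beta$.

| Method | Exponent |
|---|---|
| Gradient ascent over heads | none proved; gives only a lower bound on $\mathrm T$ |
| Moment alignment of any order, CORAL, Fishr, MMD | at most $27/R$ (Corollary 3) |
| Any maximum of polynomially many such penalties | at most $1/2$ (Corollary 3) |
| **Best-of-$M$ alignment** | $\mathbf{1/2-\delta}$ (Corollary 1) |

## 1 Introduction

A representation learned from several domains is useful under distribution shift when the classifiers that do well on one domain also do well on the others. Zhang et al. (2021) formalized this through the transfer measure, the largest difference between the excess risks that a head incurs on two domains. They evaluate it by gradient ascent. Since the objective is not concave, this can reveal that a representation fails to transfer, but it cannot confirm that one succeeds.

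Alignment methods avoid the maximization. Hemati et al. (2023) bound the transfer measure near a shared optimum by the difference of Hessians. Chen et al. (2025) extend the bound to derivatives of every order and to several source domains. They derive from it the Closed-Form Moment Alignment (CMA) penalty, and ask whether higher-order alignment is feasible and beneficial. Further related work appears in Appendix D.

These results leave open whether alignment measures transferability. The bounds are local, with a Taylor remainder that is controlled only as the set of heads shrinks. They are also one-sided, so the penalty could reject a representation that transfers very well. A faithful penalty should be small if and only if the transfer measure is small, with little loss in either direction.

We find the best possible loss and a penalty that attains it. Our main contributions are:

- *A two-sided theory.* The best-of-$M$ penalty is equivalent to the transfer measure with exponent $1/2-\delta$, at every radius and in every dimension (Theorem 1). We assume neither strong convexity nor a shared optimum.
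- *Matching limits.* The exponent $1/2$ is optimal among alignment penalties of polynomial size. Moment alignment is the case $M=1$ of our construction, and its exponent is $O(1/R)$ however many derivatives it uses (Proposition 2 and Theorem 2).
- *An algorithm.* For fixed $R$, the transfer measure can be approximated and certified in polynomial time. The statistical error is minimax optimal for a fixed number of classes (Theorem 3). To our knowledge, this is the first polynomial-time approximation guarantee for the transfer measure.

## 2 Preliminaries

A domain is a distribution of examples $\xi=(x,y)$, with features $x\in\mathbb R^d$, $\|x\|_2\le1$, and labels $y\in[C]$, $C\ge2$. A head is a matrix $\theta\in\mathbb R^{C\times d}$. Its risk on a domain $P$ is $\mathcal L_P(\theta)=\mathbb E_P\,\ell(\theta x,y)$, where $\ell(z,y)=\log\sum_ce^{z_c}-z_y$.

We fix a reference head $\theta_0$ of any norm and a radius $R\ge1$, and set $\Gamma=\{\theta:\|\theta-\theta_0\|_F\le R\}$. A different bound on the features only rescales $R$. Logarithms are natural.

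### 2.1 Transfer Measures

**Definition 1 (transfer measure; Zhang et al., 2021).** With $\mathcal L_P^*=\inf_\Gamma\mathcal L_P$, the symmetric transfer measure is
$$\mathrm T(P,Q)=\sup_{\theta\in\Gamma}\big|\mathcal L_Q(\theta)-\mathcal L_Q^*-(\mathcal L_P(\theta)-\mathcal L_P^*)\big|.$$

It is convenient to replace $\mathrm T$ by a seminorm of $Q-P$. Define
$$\psi_\xi(u)=\ell(\theta_0x+u,y)-\ell(\theta_0x,y),\qquad G(\Delta)=\int\psi_\xi(\Delta x)\,d(Q-P),$$
and call $D(P,Q)=\sup_{\|\Delta\|_F\le R}|G(\Delta)|$ the *transfer gap*.

**Proposition 1 (transfer gap).** $D/2\le \mathrm T\le2D$. The upper bound remains valid if $\mathrm T$ is defined on any nonempty subset of $\Gamma$.

### 2.2 Alignment Penalties

**Definition 2 ($M$-branch penalty).** Let $\phi_1,\dots,\phi_M$ be bounded measurable maps from examples to a separable Hilbert space. They may be random, but their law does not depend on $P$ and $Q$. The associated penalty is
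$$\mathrm{Pen}(P,Q)=\Big(\mathbb E_\phi\max_{m\le M}\|\mathbb E_Q\phi_m-\mathbb E_P\phi_m\|^2\Big)^{1/2}.$$

Gradient matching, Frobenius-norm Hessian matching and the maximum mean discrepancy (MMD) have one branch. So does order-$N$ moment alignment,
$$\Big(\sum_{k=1}^N\alpha_k\|\nabla^k\mathcal L_Q(\theta_0)-\nabla^k\mathcal L_P(\theta_0)\|_F^2\Big)^{1/2},\qquad\alpha_k\ge0.\tag{MA}$$
The CMA regularizer for two domains is the square of (MA) with $N=2$.

**Definition 3 (separation).** A penalty *separates $a$ from $b$* if there is a threshold $\tau$ such that, for all $P$ and $Q$,
$$D(P,Q)\le a\ \Rightarrow\ \mathrm{Pen}(P,Q)\le\tau,\qquad D(P,Q)\ge b\ \Rightarrow\ \mathrm{Pen}(P,Q)>\tau .$$

This notion does not depend on how the penalty is scaled. When $b=a^\beta$, we call $\beta$ the exponent.

## 3 Theory of Best-of-$M$ Alignment

We define the penalty in Section 3.1, compare it with the transfer measure in Section 3.2, and bound the target error in Section 3.3. Propositions, theorems and corollaries are proved in Appendices A, B and C.

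### 3.1 The Penalty

Choose an accuracy $\varepsilon\in(0,1/2]$ and tuning parameters $\eta\in(0,1/8]$ and $\gamma\in(0,\eta^2/8]$. Set
$$\lambda=\lceil\log(C/\varepsilon)\rceil,\qquad s=\frac{\gamma}{\sqrt{2\lambda}},\qquad M=\Big\lceil\exp\frac{(R+3\gamma)^2}{2s^2}\Big\rceil=(C/\varepsilon)^{O(R^2/\gamma^2)}.\tag{1}$$

The function $\psi_\xi$ extends holomorphically to logits with $\|\operatorname{Im}z\|_\infty<\pi/2$. For $z\in\mathbb C^C$, let $[z]$ be obtained by clipping real parts to $[-R-1,R+1]$ and imaginary parts to $[-1,1]$. Write $\tilde\psi_\xi(z)=\psi_\xi([z])$.

Let $g,g',g_1,\dots,g_M$ be independent $C\times d$ standard Gaussian matrices. Define
$$f(g)=\mathbb E_{g'}\int\tilde\psi_\xi\big(s(g+ig')x\big)\,d(Q-P),\qquad \mathcal A_M(P,Q)=\Big(\mathbb E\max_{m\le M}f(g_m)^2\Big)^{1/2}.\tag{2}$$
The function $f$ is real by the symmetry of $g'$. Thus $\mathcal A_M$ is an $M$-branch penalty, and each branch compares the two risks at a randomly perturbed head. The imaginary perturbation cancels the smoothing caused by the real one.

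### 3.2 Two-Sided Bound on the Transfer Measure

**Theorem 1 (best-of-$M$ alignment).** Let
$$\beta=\Big(\frac12-2\eta\Big)\frac{\log(1/(30\gamma))}{\log(R/(\gamma\eta^2))}.$$
For every $d$, $C$, $\theta_0$ and every pair of domains,
$$D\le2\mathcal A_M+15R\varepsilon,\qquad\text{and}\qquad \mathcal A_M\le26D^\beta+15R\varepsilon\quad\text{if }D\le1.$$
Moreover, one draw of the heads satisfies, with probability at least $1-\varepsilon$,
$$D-15R\varepsilon\ \le\ \max_{m\le M}|f(g_m)|\ \le\ 26D^\beta+15R\varepsilon,\tag{3}$$
where the right inequality again assumes $D\le1$.

In high dimension, none of the random heads is close to the worst head in $\Gamma$. The first inequality holds anyway, because each $G(\Delta)$ is nearly an average of $f$ under a shifted Gaussian. For the converse, we show that every one of the $M$ heads acts on the data like one of polynomially many heads of norm about $R$. At those heads, the Frobenius norms of the derivatives of $G$ are controlled by about $\sqrt D$.

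**Corollary 1 (separation with polynomially many branches).** Let $b\in(0,1]$ and $\varepsilon=b/(100R)$. Then $\mathcal A_M$ separates $a=(b/200)^{1/\beta}$ from $b$ at the threshold $b/3$. The parameters can be chosen in either of two ways.

1. For any $\delta\in(0,1/2)$, one has $\beta\ge1/2-\delta$ and $M\le(CR/b)^{A}$, with $A=(R/\delta)^{O(1/\delta)}$.
2. One has $\beta=\Theta(1/\log(2R))$ and $M\le(CR/b)^{O(R^2)}$.

### 3.3 Target Error with Learned Features

The bounds on $\mathcal A_M$ are deterministic, so they hold for all encoders at once. Suppose there are $K$ sources. A *candidate* consists of an encoder into the unit ball and a reference head. It induces domains $\mu_1,\dots,\mu_K$, with average $\bar\mu$. We accept the candidate if $\max_i\mathcal A_M(\bar\mu,\mu_i)\le b/3$.

**Corollary 2 (target error bound).** In the setting of Corollary 1, every candidate with $\max_iD(\bar\mu,\mu_i)\le a$ is accepted. For every accepted candidate, every $\theta\in\Gamma$, and every target domain $\mathcal T=\sum_iw_i\mu_i$ with real weights summing to one,
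$$\mathcal L_{\mathcal T}(\theta)-\mathcal L_{\mathcal T}^*\le\mathcal L_{\bar\mu}(\theta)-\mathcal L_{\bar\mu}^*+2\|w\|_1b.$$

Training under this constraint therefore guarantees transfer at level $b$, while competing with every encoder that transfers at level roughly $b^2$. The weights may be negative, so the target can lie outside the convex hull of the sources.

## 4 A Unified View of the Limits of Alignment

### 4.1 Moment Alignment as the One-Branch Case

**Proposition 2 (one head).** Let $\mathcal A_1$ be defined by (2) with one head. For every $N<\lambda$, it differs by at most $12(8\gamma)^{N+1}$ from (MA) with weights $\alpha_k=s^{2k}/k!$.

Higher-order moment alignment can thus be estimated by evaluating the loss at random heads, without forming a derivative tensor. The only new ingredient in $\mathcal A_M$ is the maximum. We show next that it is needed.

### 4.2 Lower Bounds for All Alignment Penalties

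Take $C=2$ and $\theta_0=0$. Call a domain *neutral* if $x$ is symmetric about the origin and $y$ is uniform and independent of $x$. All neutral domains have the optimal head $\theta_0$, so they satisfy the invariant risk minimization (IRM) assumption of Chen et al. (2025). Their mean features and mean gradients at $\theta_0$ vanish. On such domains, CORAL (Sun and Saenko, 2016) and Fishr (Rame et al., 2022) are also squares of one-branch penalties.

**Theorem 2 (limits of alignment).** Let $C=2$, $\theta_0=0$, $0<a\le1/(5R^2)$ and $d\ge100(R^2/a)^2\log(eM)$. Suppose that an $M$-branch penalty separates $a$ from $b$, even if only on neutral domains. Then
$$b>\frac{R\sqrt a}{108\log(eM)}\tag{4}$$
and
$$b>\frac1{10\sqrt{\log(R/a)}}\exp\Big(-\frac{27}R\sqrt{\log\frac Ra\,\log\frac{2MR}a}\Big).\tag{5}$$

The maps $\phi_m$ are arbitrary. In particular, they may be designed for the given $a$, $b$, $R$ and $d$.

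**Corollary 3 (optimal exponent).** Fix $R$ and $\beta$, let $a\to0$, and take $d=\lceil a^{-3}\rceil$. Suppose that $M(a)$-branch penalties separate $a$ from $a^\beta$.

1. If $\log(eM)\le a^{-o(1)}$, then $\beta\le1/2$.
2. If $M\le a^{-A}$ for a constant $A\ge0$, then $\beta\le27\sqrt{A+1}/R$. In particular, one branch forces $\beta\le27/R$.

Part 1 matches the first choice in Corollary 1. Part 2 shows that, for large $R$, the second choice has the smallest possible $\log M$ for its exponent, up to a factor $O(\log R)$.

This also answers the question about higher orders. A threshold on (MA) that guarantees a transfer gap below $b$ must reject some pairs whose gap is only $b^{\Omega(R)}$. No choice of order or weights avoids this.

## 5 Computing the Transfer Measure

Given $n$ independent examples from each of $P$ and $Q$, the algorithm has three steps.

1. Set the parameters in (1) with $\varepsilon=1/n$. Draw $g_1,\dots,g_M$ and $g'_1,\dots,g'_J$, where $J=\lceil n\log(2M)\rceil$.
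2. Estimate each $f(g_m)$ by averaging over the examples and over $g'_1,\dots,g'_J$ in (2), and taking the real part. Let $\hat{\mathcal A}$ be the largest absolute value.
3. Return $U=2\hat{\mathcal A}+c_0R\sqrt{C/n}$.

**Theorem 3 (polynomial-time certificate).** There is an absolute constant $c_0$ such that, for $n\ge20$ and all $P,Q$, with probability at least $9/10$,
$$\mathrm T\le U,\qquad\text{and}\qquad U\le74\,\mathrm T^\beta+2c_0R\sqrt{C/n}\quad\text{if }\mathrm T\le1/2 .$$
The algorithm uses $d\,(Cn)^{O(R^2/\gamma^2)}$ arithmetic operations, elementary function evaluations and Gaussian draws.

Conversely, let $C=2$ and $\theta_0=0$. If any procedure satisfies $\mathrm T\le U$ with probability at least $9/10$ for all pairs, then for some $P=Q$ it returns $U=\Omega(R/\sqrt n)$ with probability at least $3/4$.

The power $\beta$ applies only to the population quantity. The sampling error keeps the parametric rate.

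## 6 Limitations and Future Directions

The polynomial in Theorem 3 has a very large degree. We did not optimize constants, we report no experiments, and we do not claim that the algorithm is practical as stated. By Corollary 3, any fixed exponent requires degree $\Omega(R^2)$ for the number of branches. Whether degree $O(R^2)$ suffices for exponents near $1/2$ is open.

Our lower bounds cover the penalties of Definition 2. They do not rule out a better exponent from other polynomial-time methods, such as spectral or semidefinite relaxations.

The finite-sample guarantee assumes that the encoder is independent of the examples used for certification. All results concern the cross-entropy risk, and the target in Corollary 2 must lie in the affine span of the sources.

## 7 Conclusions

An alignment penalty of polynomial size can measure transferability at every radius, with a loss arbitrarily close to a square root. No such penalty does better. Adding derivatives to a Frobenius-norm objective does not reach this limit at large radii, but taking a maximum over random heads does.

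# Supplementary Material

## A Proof of Propositions

### A.1 Standard Facts

Let $\operatorname{tail}(t)=\mathbb P(Z>t)$ for a standard normal $Z$, so that $\operatorname{tail}(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. For a symmetric $k$-linear form $B$, write $B[V^k]=B[V,\dots,V]$, extended multilinearly to complex $V$.

**(F1) Gaussian shifts.** If $\mathbb P(g\in E)\le\operatorname{tail}(t)$, then $\mathbb P(g+h\in E)\le\operatorname{tail}(t-\|h\|_F)$. This is the Neyman–Pearson lemma. If $E=-E$, then $\mathbb P(g\in h+E)\ge e^{-\|h\|_F^2/2}\,\mathbb P(g\in E)$.

**(F2) Gaussian isoperimetry** (Ledoux and Talagrand, 1991). If $\mathbb P(g\in E)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,E)>t)\le\operatorname{tail}(t)$.

**(F3) Wick polynomials** (Janson, 1997). For real symmetric $B$ of order $k$, the polynomial $H_B(g)=\mathbb E_{g'}B[(g+ig')^k]$ satisfies $\mathbb EH_B^2=k!\|B\|_F^2$. Different orders are orthogonal.

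**(F4) Hypercontractivity** (O'Donnell, 2014). Let $p\ge2$. A Gaussian polynomial $X$ of degree $k$ satisfies $\|X\|_p\le(p-1)^{k/2}\|X\|_2$. For $u$ uniform on a Boolean cube, $\|\sum_Sc_Su^S\|_p^2\le\sum_S(p-1)^{|S|}\|c_S\|^2$. The coefficients may lie in a Hilbert space, by Minkowski's inequality applied to the squared coordinates.

**(F5) Two-constants theorem.** Let $H$ be holomorphic near the closed unit disc. If $|H|\le K$ on the disc and $|H|\le K\alpha$ on $[-1,1]$, with $\alpha\le1$, then $|H(t)|\le K\alpha^{1-2|t|}$ for $|t|<1/2$. Indeed, in either half-disc the arc has harmonic measure $\frac2\pi|\arg\frac{1+t}{1-t}|\le2|t|$.

**(F6) Symmetric forms** (Banach, 1938). For a real symmetric form on a Euclidean space, the supremum of $|B[V_1,\dots,V_k]|$ over unit vectors equals that of $|B[V^k]|$.

**(F7) Vector contraction** (Maurer, 2016). Let $F_j:\mathbb R^C\to\mathbb R$ be $L$-Lipschitz in $\ell_2$, and let $u_{mj}\in\mathbb R^C$. With independent random signs $\sigma_j,\sigma_{jc}$,
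$$\mathbb E\max_m\sum_j\sigma_jF_j(u_{mj})\le\sqrt2L\,\mathbb E\max_m\sum_{j,c}\sigma_{jc}u_{mjc}.$$

### A.2 A Global Expansion

Write $\nu=Q-P$ and $\bar P=(P+Q)/2$, so $|\nu|\le2\bar P$. Put $W=s(g+ig')$ and $A_k(\Delta)=\nabla^kG(\Delta)/k!$. Since $C\le e^\lambda$ and $\mathbb EZ^{2\lambda}\le(2\lambda)^\lambda$, every $x$ in the unit ball satisfies
$$\big(\mathbb E\|sgx\|_\infty^p\big)^{1/p}\le s\sqrt{2e\lambda}\le2\gamma\qquad(1\le p\le2\lambda).\tag{6}$$

**Lemma 1.** The function $\tilde\psi_\xi$ is $3$-Lipschitz in $\ell_\infty$ and bounded by $9R$, so $|f|\le18R$. For real $\Delta$ with $\|\Delta\|_F\le R+1/2$, every integer $r\ge1$, and every $g$,
$$\Big|f(g)-\sum_{k<r}\mathbb E_{g'}A_k(\Delta)[(W-\Delta)^k]\Big|\le12\,\mathbb E_{g'}\int\big(2\|(W-\Delta)x\|_\infty\big)^r\,d\bar P.\tag{7}$$

*Proof.* If $\|\operatorname{Im}z\|_\infty\le1$, then $\operatorname{Re}\sum_ce^{z_c}\ge\cos(1)\sum_c|e^{z_c}|$. Hence $\|\nabla\psi_\xi\|_1\le1+1/\cos(1)<3$ on this convex set. Clipping is a contraction and $\psi_\xi(0)=0$, which gives the first claims.

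Let $u$ be real with $\|u\|_\infty\le R+1/2$, let $z\in\mathbb C^C$, and put $\alpha=\|z\|_\infty$. Apply Cauchy's estimate to $t\mapsto\psi_\xi(u+tz)-\psi_\xi(u)$ on $|t|=1/\alpha$. It gives $|\nabla^k\psi_\xi(u)[z^k]|/k!\le3\alpha^k$ for $k\ge1$. We claim that
$$\Big|\tilde\psi_\xi(u+z)-\sum_{k<r}\frac{\nabla^k\psi_\xi(u)[z^k]}{k!}\Big|\le6(2\alpha)^r.$$
If $\alpha\le1/2$, there is no clipping, and the tail of the series is at most $6\alpha^r$. If $\alpha>1/2$, the left side is at most $3\alpha+3\sum_{k=1}^{r-1}\alpha^k\le\frac92(2\alpha)^r$.

Now take $u=\Delta x$ and $z=(W-\Delta)x$, and integrate over $\nu$ and $g'$. ∎

### A.3 Proof of Proposition 1

Let $c=\mathcal L_Q^*-\mathcal L_P^*-\mathcal L_Q(\theta_0)+\mathcal L_P(\theta_0)$, so that $\mathrm T=\sup|G-c|$. A difference of infima lies between the infimum and the supremum of the difference. Thus $|c|\le D$ and $\mathrm T\le2D$, also when the heads are restricted to a subset of $\Gamma$. Since $G(0)=0$, we have $|G(\Delta)|\le|G(\Delta)-c|+|G(0)-c|\le2\mathrm T$. ∎

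### A.4 Proof of Proposition 2

Use (7) with $\Delta=0$ and $r=N+1$. By (6) and Minkowski's inequality, the right side has $L^2$ norm at most $12(8\gamma)^{N+1}$. By (F3) and $G(0)=0$, the sum on the left has squared $L^2$ norm $\sum_{k=1}^Ns^{2k}\|\nabla^kG(0)\|_F^2/k!$. Since $\mathcal A_1=\|f\|_2$, the triangle inequality finishes the proof. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Put $\rho=R+4\gamma$. Then $\rho\le R+\eta^2/2$, and $30\gamma\le1/e$. We first show that a small transfer gap forces small derivatives, with no dependence on $d$ or $C$.

**Lemma 2.** If $D\le1$ and $\|\Delta\|_F\le\rho$, then for all $k\ge0$,
$$\|A_k(\Delta)\|_F\le7\,(2\eta^{-3/2})^kD^{1/2-2\eta}.$$

*Proof.* For a real matrix $V$ of unit Frobenius norm and complex $|t|\le1$, the gradient bound in Lemma 1 gives $|G(\Delta+tV)-G(\Delta)|\le6|t|$.

The function $t\mapsto G((R-t^2)V)$ is bounded by $7$ on the unit disc and by $D$ on $[-1,1]$. Apply (F5) at imaginary $t$ with $|t|\le\eta$. It shows that $|G|\le7D^{1-2\eta}$ on the real ball of radius $R+\eta^2$. This proves the case $k=0$.

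Next, $t\mapsto G(\Delta+t\eta^2V/2)$ is bounded by $10$ on the disc and by $10D^{1-2\eta}$ on $[-1,1]$. By (F5), it is at most $10D^{1-4\eta}$ on $|t|=\eta$. Cauchy's estimate and (F6) give
$$|A_k(\Delta)[V_1,\dots,V_k]|\le10(2/\eta^3)^kD^{1-4\eta}\qquad\text{whenever all }\|V_j\|_F\le1.\tag{8}$$

Let $a_\xi=\nabla^k\psi_\xi(\Delta x)/k!$, a tensor indexed by $[C]^k$. We claim that its entries have total absolute value at most $2^{k+1}$. This is clear for $k=1$. For $k\ge2$, the entry $k!\,a_\xi(c_1,\dots,c_k)$ is the joint cumulant of the indicators $\mathbf 1\{Y=c_j\}$, where $Y$ has the softmax distribution. It therefore equals
$$\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{I\in\Pi}\mathbb P(Y=c_j\text{ for all }j\in I),$$
where $\Pi$ runs over the partitions of $[k]$. Each product sums to one over $(c_1,\dots,c_k)$. The numbers $\sum_\Pi(|\Pi|-1)!/k!$ are the Taylor coefficients of $-\log(2-e^t)$, which is less than $2$ at $t=1/2$. The claim follows.

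Finally, expand one of the two copies of $A_k(\Delta)$ as an integral:
$$\|A_k(\Delta)\|_F^2=\int\sum_{c_1,\dots,c_k}a_\xi(c_1,\dots,c_k)\,A_k(\Delta)[e_{c_1}x^\top,\dots,e_{c_k}x^\top]\,d\nu .$$
By (8) and the claim, this is at most $40(4/\eta^3)^kD^{1-4\eta}$. ∎

**Lemma 3.** Outside an event of probability at most $e^{-\rho^2/(2s^2)}$, the following holds for all integers $1\le r\le\lambda$:
$$|f(g)|\le\sum_{k<r}(7R)^k\sup_{\|\Delta\|_F\le\rho}\|A_k(\Delta)\|_F+12(30\gamma)^r.$$

*Proof.* *Step 1: a small net.* This step is the standard proof of the dual Sudakov inequality. Define the seminorm
$$\|V\|_*=\Big(\int\|Vx\|_\infty^\lambda\,d\bar P\Big)^{1/\lambda},$$
and let $E=\{V:\|V\|_*\le4\gamma\}$. By (6) and Markov's inequality, $\mathbb P(sg\in E)\ge1/2$.

Let $\mathcal N$ be a maximal subset of the Frobenius ball of radius $\rho$ with pairwise $\|\cdot\|_*$ distances above $8\gamma$. The sets $\Delta+E$, $\Delta\in\mathcal N$, are disjoint. By (F1), each contains $sg$ with probability at least $\frac12e^{-\rho^2/(2s^2)}$. Hence $|\mathcal N|\le2e^{\rho^2/(2s^2)}$.

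*Step 2: the random head is close to the net.* By (F2), except with probability $\frac12e^{-\rho^2/(2s^2)}$, the matrix $sg$ is within Frobenius distance $\rho$ of $E$. In that case, maximality of $\mathcal N$ gives $\Delta\in\mathcal N$ with $\|sg-\Delta\|_*\le12\gamma$. For this $\Delta$ and $r\le\lambda$, (6) and Minkowski's inequality bound the right side of (7) by $12(28\gamma)^r$.

*Step 3: the polynomial part is small throughout the net.* Put $q=2\rho^2/s^2\ge\lambda$. Let $B$ be symmetric of order $1\le j\le\lambda$, and set $p=2q/j\ge2$. By (F3) and (F4),
$$\|H_B\|_p\le p^{j/2}\sqrt{j!}\,\|B\|_F\le(2q)^{j/2}\|B\|_F.$$
Apply Markov's inequality at $e^{j/2}$ times this bound. Except with probability $e^{-q}$,
$$s^j|H_B(g)|\le(2eqs^2)^{j/2}\|B\|_F\le(3.3\rho)^j\|B\|_F.\tag{9}$$

For $\Delta\in\mathcal N$ and $0\le j\le k<\lambda$, let $B_{\Delta,k,j}$ be $A_k(\Delta)$ with $k-j$ arguments fixed to $-\Delta$. Its Frobenius norm is at most $\rho^{k-j}\|A_k(\Delta)\|_F$. The probability that (9) fails for one of these forms with $j\ge1$ is at most
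$$\tfrac12\lambda^2|\mathcal N|e^{-q}\le\lambda^2e^{-3\rho^2/(2s^2)}\le\tfrac12e^{-\rho^2/(2s^2)},$$
because $\rho^2/s^2\ge2\lambda/\gamma^2$. Otherwise, for every $\Delta\in\mathcal N$ and $k<\lambda$,
$$\big|\mathbb E_{g'}A_k(\Delta)[(W-\Delta)^k]\big|=\Big|\sum_{j=0}^k\binom kjs^jH_{B_{\Delta,k,j}}(g)\Big|\le(4.3\rho)^k\|A_k(\Delta)\|_F.$$
Since $4.3\rho\le7R$, the lemma follows from (7) at the point chosen in Step 2. ∎

**The penalty is large when the gap is large.** Let $p_0=\operatorname{tail}((R+\gamma)/s)$. Integrating the normal density over $[(R+\gamma)/s,(R+2\gamma)/s]$ gives
$$p_0M\ge\sqrt{\lambda/\pi}\,\exp\frac{(R+3\gamma)^2-(R+2\gamma)^2}{2s^2}\ge\sqrt{\lambda/\pi}\,e^{5\lambda}\ge\lambda .$$
Let $t_0=\inf\{t\ge0:\mathbb P(|f(g)|>t)\le p_0\}$. Then $\mathbb P(|f|>t_0)\le p_0\le\mathbb P(|f|\ge t_0)$. Thus $\max_m|f(g_m)|\ge t_0$ with probability at least $1-e^{-\lambda}$. In particular, $t_0\le2\mathcal A_M$.

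Fix $\|\Delta\|_F\le R$. By (F1), $\mathbb P(|f(g+\Delta/s)|>t_0)\le\operatorname{tail}(\gamma/s)\le e^{-\lambda}$. Therefore
$$|\mathbb Ef(g+\Delta/s)|\le t_0+18Re^{-\lambda}.$$
Now apply (7) at $g+\Delta/s$ with $r=\lambda$, and average over $g$. The law of $g+ig'$ is invariant under multiplication by unit complex numbers, so all terms with $k\ge1$ vanish. By (6),
$$|\mathbb Ef(g+\Delta/s)-G(\Delta)|\le12(8\gamma)^\lambda\le12e^{-\lambda}.$$
As $e^{-\lambda}\le\varepsilon/2$, we obtain $D\le t_0+15R\varepsilon$. This proves the first inequality of the theorem and the left side of (3).

**The penalty is small when the gap is small.** Let $D\le1$, and put
$$X=D^{1/2-2\eta},\qquad\alpha=30\gamma,\qquad L=14R\eta^{-3/2},\qquad\kappa=\frac{\log(1/\alpha)}{\log(L/\alpha)}.$$
Since $L/\alpha\le R/(\gamma\eta^2)$, we have $X^\kappa\le D^\beta$. By Lemma 2, outside the exceptional event of Lemma 3,
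$$|f(g)|\le14L^{r-1}X+12\alpha^r\qquad(1\le r\le\lambda).$$

Let $r_*$ be the least positive integer with $(\alpha/L)^{r_*}\le X$, with $r_*=\infty$ if $X=0$. Take $r=\min(r_*,\lambda)$. Then $L^{r-1}X\le X^\kappa$ and $\alpha^r\le X^\kappa+e^{-\lambda}$. Hence $|f(g)|\le26D^\beta+12e^{-\lambda}$.

The probability that this bound fails for one of the $M$ heads is at most
$$Me^{-\rho^2/(2s^2)}\le2e^{-7\lambda}\le e^{-2\lambda}.$$
This proves the right side of (3), with total failure probability $e^{-\lambda}+e^{-2\lambda}\le\varepsilon$. Using $|f|\le18R$ on the exceptional event,
$$\mathcal A_M\le26D^\beta+12e^{-\lambda}+18Re^{-\lambda}\le26D^\beta+15R\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 2

Any feature distribution defines a neutral domain: multiply $x$ by a random sign and attach an independent uniform label. We identify the two. Accordingly, we replace each $\phi_m$ by its average over the sign and the label, which is an even function of $x$. For neutral domains,
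$$D(P,Q)=\sup_{\|w\|_2\le\sqrt2R}\Big|\int\log\cosh(w^\top x/2)\,d(Q-P)\Big|.\tag{10}$$
Let $\tau$ be the separating threshold. To prove $b>b_*$, it suffices to find a neutral pair with $D\ge b_*$ and $\mathrm{Pen}\le\tau$.

**Step 1: the branches have bounded variance.** Replacing $Q$ by $P+t(Q-P)$, for $t\in[0,1]$, multiplies both $D$ and $\mathrm{Pen}$ by $t$. Hence all neutral pairs satisfy
$$\mathrm{Pen}^2\le\tau^2(1+D^2/a^2).\tag{11}$$
For $k\le d$, let $P_k$ be the law of $\sigma/\sqrt k$, where $\sigma$ is uniform on $\{\pm1\}^k$ and occupies the first $k$ coordinates. Define
$$\mathcal V_k=\mathbb E_\phi\max_m\mathbb E_{P_k}\|\phi_m-\mathbb E_{P_k}\phi_m\|^2.$$
Let $\hat P,\hat Q$ be the empirical distributions of two independent samples of size $r$ from $P_k$. Moving the expectation over the samples inside the maximum gives $\mathbb E\,\mathrm{Pen}(\hat P,\hat Q)^2\ge2\mathcal V_k/r$.

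We use this twice. With $r=1$, (10) gives $D\le R$, so (11) yields
$$\mathcal V_k\le\tau^2R^2/a^2.\tag{12}$$

Next take $k=d$ and $r=\lceil R^2/a\rceil$, so that $r^2\le d$. Let $\hat\Sigma$ be the second-moment matrix of one sample, and let $\hat K$ be its Gram matrix. Then $\|\hat\Sigma\|_{\rm op}\le(1+\|\hat K-I\|_F)/r$ and $\mathbb E\|\hat K-I\|_F^2\le r^2/d\le1$. Thus $\mathbb E\|\hat\Sigma\|_{\rm op}^2\le4/r^2$.

Since $0\le\log\cosh(z/2)\le z^2/8$, the gap $D(\hat P,\hat Q)$ is at most $R^2/4$ times the larger of the two operator norms. So $\mathbb ED^2\le R^4/(2r^2)\le a^2/2$, and (11) yields
$$\mathcal V_d\le\tau^2r\le2\tau^2R^2/a.\tag{13}$$

**Step 2: proof of (4).** Put $p=2\log(eM)$ and $t^2=\sqrt a/(3pR)$. For $u\in\{\pm1\}^d$, let $Q_u$ be the law of $\sigma/\sqrt d$ when the signs $\sigma_j$ are independent with means $tu_j$. Since $\phi_m$ is even, its Fourier expansion on the cube gives
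$$v_m(u):=\mathbb E_{Q_u}\phi_m-\mathbb E_{P_d}\phi_m=\sum_{|S|\ge2}t^{|S|}u^S\hat\phi_m(S).$$
Let $u$ be uniform. As $pt^2\le1$, (F4) gives
$$\big(\mathbb E_u\|v_m(u)\|^p\big)^{2/p}\le p^2t^4\,\mathbb E_{P_d}\|\phi_m-\mathbb E_{P_d}\phi_m\|^2.$$
Bounding the maximum over $m$ by the $\ell_p$ norm costs a factor $M^{2/p}\le e$. By (13),
$$\mathbb E_u\mathrm{Pen}(P_d,Q_u)^2\le ep^2t^4\mathcal V_d\le\tau^2 .$$
So $\mathrm{Pen}(P_d,Q_u)\le\tau$ for some $u$.

Take $w=Ru/\sqrt d$ in (10). Our assumptions imply $Rt\le1$ and $d\ge3/t^2$. By Jensen's inequality,
$$D(P_d,Q_u)\ge\log\cosh(Rt/2)-\frac{R^2}{8d}\ge\frac{R^2t^2}9-\frac{R^2t^2}{24}\ge\frac{R^2t^2}{18}=\frac{R\sqrt a}{108\log(eM)} .$$

**Step 3: proof of (5).** Put $N=4\log(R/a)$. Let $k$ be the least even integer with $k\ge16\log(2MR/a)$, and now set $t=\sqrt{N/k}\le1/2$. Then $k\le18\log(2MR/a)\le d$ and $e^{-N/2}=a^2/R^2\le1/25$.

By Hoeffding's inequality and a greedy choice, there is $\mathcal U\subseteq\{\pm1\}^k$ with pairwise Hamming distances in $[k/4,3k/4]$ and
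$$|\mathcal U|\ge e^{k/8}/2\ge MR^2/a^2 .$$
For $u\in\mathcal U$, define $h_u(\sigma)=\cos(t\,u^\top\sigma)-\cos^kt$, and now let $Q_u=(1-h_u/2)P_k$. This is a probability distribution, and $\mathbb Eh_u^2\le1$. If distinct $u,u'\in\mathcal U$ are at distance $j$, then
$$\mathbb Eh_uh_{u'}=\tfrac12\big(\cos^j(2t)+\cos^{k-j}(2t)\big)-\cos^{2k}t .$$
Since $0\le\cos z\le e^{-z^2/2}$ on $[0,1]$, this has absolute value at most $e^{-N/2}$.

*Some $Q_u$ has a small penalty.* Fix $\phi$, and partition $\mathcal U$ into sets $\mathcal U_m$ according to a branch attaining the maximum for $(P_k,Q_u)$. The Gram matrix of $\{h_u:u\in\mathcal U_m\}$ has operator norm at most $1+|\mathcal U_m|e^{-N/2}$. Therefore
$$\sum_{u\in\mathcal U_m}\|\mathbb E_{P_k}[h_u\phi_m]\|^2\le\big(1+|\mathcal U_m|e^{-N/2}\big)\,\mathbb E_{P_k}\|\phi_m-\mathbb E_{P_k}\phi_m\|^2.$$
Sum over $m$, average over $\phi$, and use (12):
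$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\mathrm{Pen}(P_k,Q_u)^2\le\frac{\mathcal V_k}4\Big(\frac M{|\mathcal U|}+e^{-N/2}\Big)\le\tau^2.$$

*Every $Q_u$ has a large gap.* The logistic density has characteristic function $\pi\zeta/\sinh(\pi\zeta)$. Fourier inversion and two integrations give
$$\log\cosh(z/2)=\int_0^\infty\frac{1-\cos\zeta z}{\zeta\sinh\pi\zeta}\,d\zeta .$$
Take $w=Ru/\sqrt k$ in (10) and write $S=u^\top\sigma$. With covariances under $P_k$,
$$D(P_k,Q_u)\ge\frac12\int_0^\infty\frac{\operatorname{Cov}\big(\cos(\zeta RS/k),\cos tS\big)}{\zeta\sinh\pi\zeta}\,d\zeta .$$
For every real $\alpha$,
$$\begin{aligned}\operatorname{Cov}(\cos\alpha S,\cos tS)&=\tfrac12\big(\cos^k(\alpha+t)+\cos^k(\alpha-t)\big)-\cos^k\alpha\,\cos^kt\\&=\sum_{j\ge2,\ j\text{ even}}\binom kj(\cos\alpha\cos t)^{k-j}(\sin\alpha\sin t)^j.\end{aligned}$$
The second form is nonnegative, because $k$ is even. For $\alpha\in[t-k^{-1/2},t]$, the first form is at least $\frac12(1-\frac1{2k})^k-e^{-N/2}\ge\frac15$.

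The corresponding values of $\zeta$ are positive and form an interval of length $\sqrt k/R$ ending at $\zeta_*=\sqrt{Nk}/R$. On it, $1/(\zeta\sinh\pi\zeta)\ge2e^{-\pi\zeta_*}/\zeta_*$. Hence
$$D(P_k,Q_u)\ge\frac{e^{-\pi\sqrt{Nk}/R}}{5\sqrt N}.$$
Since $\pi\sqrt{72}<27$, this proves (5). ∎

### B.3 Proof of Theorem 3

**Sampling error.** Let $F_\xi(u)=\mathbb E_{g'}\tilde\psi_\xi(u+isg'x)$. By Lemma 1, this real function is $3$-Lipschitz and bounded by $9R$. For the sample from one domain, put
$$X_m=\frac1n\sum_j\sigma_jF_{\xi_j}(sg_mx_j),\qquad 0\le m\le M,$$
where $g_0=0$ and the $\sigma_j$ are random signs. By symmetrization, the expected largest sampling error over the $M$ heads is at most $2\,\mathbb E\max_m|X_m|$. We have
$$\max_m|X_m|\le|X_0|+\max_m(X_m-X_0)+\max_m(X_0-X_m),$$
so $\mathbb E\max_m|X_m|\le9R/\sqrt n+2\,\mathbb E\max_mX_m$.

Let $Y$ be the matrix with rows $\sum_j\sigma_{jc}x_j^\top$, so that $\mathbb E\|Y\|_F\le\sqrt{Cn}$. It is independent of the heads. By (F7) and the Gaussian maximal inequality,
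$$\mathbb E\max_mX_m\le\frac{3\sqrt2\,s}n\,\mathbb E\max_m\langle g_m,Y\rangle\le3\sqrt2\,s\sqrt{2\log(M+1)}\,\sqrt{C/n}.$$
By (1), $s\sqrt{2\log(M+1)}\le2R$.

Now condition on the examples and the heads. By Hoeffding's lemma, replacing $\mathbb E_{g'}$ by an average of $J$ draws adds an expected maximal error of at most $18R\sqrt{2\log(2M)/J}=O(R/\sqrt n)$. Altogether, for an absolute constant $c_1$,
$$\mathbb E\Big|\hat{\mathcal A}-\max_{1\le m\le M}|f(g_m)|\Big|\le c_1R\sqrt{C/n}.$$

By Markov's inequality, this error is at most $20c_1R\sqrt{C/n}$ with probability at least $19/20$. Also, (3) holds with probability at least $19/20$. Proposition 1 now gives both bounds on $U$, with $c_0=40c_1+30$. The operation count is $O((M+J)nCd+MJnC)$.

**Minimax lower bound.** Use independent uniform labels. Let $x\in\{0,e_1\}$ equal $e_1$ with probability $1/2$ under $P$, and with probability $1/2+1/(10\sqrt n)$ under $Q$. Then
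$$\mathrm T(P,Q)=\frac{\log\cosh(R/\sqrt2)}{10\sqrt n}=\Omega(R/\sqrt n).$$
The $\chi^2$ divergence of $Q$ from $P$ is $1/(25n)$. So the total variation distance between the laws of the samples is at most $\frac12\sqrt{e^{1/25}-1}<0.11$. The event $U\ge\mathrm T(P,Q)$ has probability at least $0.9$ on input $(P,Q)$, and therefore at least $0.79$ on input $(P,P)$. ∎

## C Proof of Corollaries

**Corollary 1.** If $D\ge b$, Theorem 1 gives $\mathcal A_M\ge0.425b>b/3$. If $D\le a$, it gives $\mathcal A_M\le0.28b<b/3$.

For the first choice, take $\eta=\delta/4$ and $\gamma=\frac1{30}(\eta^2/(30R))^{1/\delta}$. Then $\beta=\frac{1-\delta}{2(1+\delta)}\ge\frac12-\delta$. For the second, take $\eta=1/8$ and $\gamma=1/512$. The bounds on $M$ follow from (1). ∎

**Corollary 2.** The first claim follows from Corollary 1, which also shows that an accepted candidate has $D(\bar\mu,\mu_i)<b$ for all $i$. Since $\mathcal T-\bar\mu=\sum_iw_i(\mu_i-\bar\mu)$, we have $D(\bar\mu,\mathcal T)\le\|w\|_1b$. Apply Proposition 1 and Definition 1. ∎

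**Corollary 3.** In both cases, the hypotheses of Theorem 2 hold for small $a$. Take logarithms in (4) and (5) respectively, divide by $\log(1/a)$, and let $a\to0$. ∎

## D More Related Work

**Derivative matching.** The closest results are the Taylor bounds of Hemati et al. (2023) and Chen et al. (2025). The sum in Lemma 3 has the same shape as their bounds. We expand around many heads instead of one, and we use Lemma 2 to bound the derivatives by the transfer measure, which is the opposite direction.

**Kernel methods for sigmoids.** Shalev-Shwartz et al. (2011) showed that a sigmoid of weight norm $R$ is $\varepsilon$-close to a function of norm $(R/\varepsilon)^{O(R)}$ in a fixed kernel space. Goel et al. (2017) applied this approach to networks. Such approximations bound a risk gap by an MMD with an exponent of order $1/R$, which Theorem 2 shows to be unavoidable for one branch.

**Norms of random features.** Replacing a supremum by a high moment was studied by Barvinok (2002). Celentano et al. (2021) proved that non-Hilbertian norms of random-feature coefficients can be handled with polynomially many features. Neither work compares the resulting quantity with the transfer measure.

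**Proof techniques.** Cancelling Gaussian noise with imaginary noise comes from measurement-error statistics (Novick and Stefanski, 2002). The use of (F1) to certify a whole ball follows randomized smoothing (Cohen et al., 2019), applied here to parameters instead of inputs. Families of nearly orthogonal functions with a hidden direction, as in the proof of (5), are standard in lower bounds for statistical queries and random features (Diakonikolas et al., 2017; Song et al., 2017; Yehudai and Shamir, 2019).
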